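# A Sharp Uniqueness Threshold in Location Based Random Access Games with Log-Concave Fading and Regular Node Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study selfish transmitters that know their own distances to a common sink, but not those of their competitors. The sink captures the strongest packet. Inaltekin, Chiang and Poor described the Nash equilibria of this game when distance alone determines the received power. We add unobserved i.i.d. fading whose logarithm has a positive log-concave density, which covers Rayleigh, Nakagami and log-normal fading. Firstly, we find exactly when nodes with equal costs must still use equal cut-offs. Secondly, for a regular class of location distributions that includes the uniform one, we obtain an explicit number $m^*$ with the following property: the equilibrium is unique for every cost vector whose smallest entry is shared by $m$ nodes if and only if $m\ge m^*$. This number does not depend on the network size. It equals five for a uniform disk with Rayleigh fading and path loss exponent four. Finally, for any positive continuous distance density, we determine the uniqueness threshold to within one node.

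## 1. INTRODUCTION

### 1.1 Background and Motivation

A game theoretic model predicts the operating point of a network best when it has a single equilibrium. If there are several, the nodes need some means of coordination, and identical nodes may receive very different shares of the channel.

Inaltekin, Chiang and Poor [1] introduced a random access game in which locations are private and the closest transmitter succeeds. They proved that best responses are cut-off strategies and that nodes with equal failure costs use equal cut-offs. They then grouped the nodes by cost and gave necessary and sufficient equilibrium conditions. Their analysis uses the fact that a node is never harmed by a more distant one, so the cut-offs can be found one at a time, moving outward from the sink.

Fading removes this structure. A distant node is sometimes the strongest, and every cut-off depends on all the others. We show that what survives is governed by the size $m$ of the *cheapest class*, the set of nodes with the smallest failure cost.

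Suppose that the nodes are uniform on a disk and that the path loss exponent is $\alpha$. Suppose also that the fading gains $H_i$ are i.i.d. and that $\log H_i$ has a positive log-concave density. Put $\delta=2/\alpha$, $U=\log(H_1/H_2)$ and

$$\Gamma(\delta)=\frac{\mathbb E\left[e^{\delta|U|}-1\right]}{\mathbb E\left[1-e^{-\delta|U|}\right]}. \tag{1}$$

Our main result, Theorem 4, gives the following dichotomy.

- If $m\ge 1+\Gamma(\delta)$, there is exactly one equilibrium, whatever the number and the costs of the other nodes. Its cut-offs are ordered by cost.
- If $m<1+\Gamma(\delta)$, then for every network size $n\ge\max(m,2)$, some cost vector with a cheapest class of size $m$ has several equilibria.

The same holds, with the appropriate $\delta$, for all the regular location distributions of Definition 1, and with any number of randomly selected orthogonal channels. For other positive continuous distance densities, our necessary condition and our sufficient condition differ by one node.

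### 1.2 Related Work

The closest work is [1]. Ngo and Krishnamurthy [2] prove that threshold policies are optimal, and that a threshold equilibrium exists, for multipacket reception with private channel states. The papers [3] and [4] extend the imperfect information analysis to general channels, and treat existence, uniqueness and best-response learning. To our knowledge, uniqueness there concerns the symmetric equilibrium of identical nodes. Threshold equilibria under an SINR model are studied in [5]. Our Theorem 1 is of this known type, and is included for completeness. We are not aware of an earlier exact condition for uniqueness among all equilibria with fading and unequal costs.

Hsu and Su [6] prove uniqueness results for power capture under Rayleigh fading in a different game, where nodes have throughput demands and no private locations. Uniqueness and multiplicity of cut-off equilibria have also been studied for auctions with participation costs [7], [8].

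Deducing uniqueness from a positive definite symmetrized Jacobian is due to Rosen [9], and this method has been applied to contests in [10]. In our game the condition need not hold for all profiles. We first confine the equilibria to a convex set, and then verify the condition on that set. We also use classical facts on log-concavity and single crossing [11], and Pólya's representation of convex functions as mixtures of triangular ones.

## 2. NETWORK MODEL AND NODE STRATEGIES

### 2.1 Network Model

There are $n\ge2$ nodes. Their distances $D_i$ to the sink are i.i.d. with distribution function $F$, whose density $f$ is positive and continuous on $(0,R]$. A packet from node $i$ arrives with power $H_iD_i^{-\alpha}$, where $\alpha>0$. The gains $H_i$ are i.i.d. and independent of the distances. We assume that $V_i=\log H_i$ has a positive log-concave density $a$ on $\mathbb R$. Exponential, gamma and log-normal gains qualify, as do their independent products. Node $i$ observes only $D_i$.

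Each packet is assigned independently and uniformly to one of $L\ge1$ orthogonal channels, and the strongest packet on each channel is received. We put $q=1/L$. The utility of node $i$ is $1$ for a success, $-c_i<0$ for a failure, and $0$ for backing off. The costs are common knowledge, and we put $\theta_i=c_i/(1+c_i)$. The model of [1] has $L=1$ and constant gains; we return to it in Section 3.5.

DEFINITION 1. *The distribution $F$ is* regular *if $\nu(d)=d\,f(d)/F(d)$ is non-increasing and has a finite limit $\nu_0$ as $d\downarrow0$. In this case we put $\delta=\nu_0/\alpha$.*

For nodes uniform on a disk or a ball, $\nu$ is identically $2$ or $3$. A planar Gaussian cluster centered at the sink and truncated at radius $R$ is regular with $\nu_0=2$.

### 2.2 Node Strategies

We describe a location by its quantile $y=F(d)$, which is uniform on $(0,1]$. Let

$$x(y)=-\alpha\log F^{-1}(y),\qquad \rho(y)=-x'(y)>0,\qquad \gamma(y)=y\rho(y).$$

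Since $\gamma(y)=\alpha/\nu(d)$, regularity means that $\gamma$ is non-decreasing with $\gamma(0+)=1/\delta>0$.

A node at $y$ has log-power $x(y)+V$. We write its density and tail as

$$a_y(z)=a(z-x(y)),\qquad b_y(z)=\int_z^\infty a_y .$$

Thus $\partial_yb_y=-\rho(y)a_y$. Unless indicated otherwise, integrals are over $z\in\mathbb R$.

DEFINITION 2. *A strategy is a measurable function $\sigma_i:(0,1]\to[0,1]$ giving the transmission probability at each location. It has* cut-off $t_i$ *if it equals $1$ below $t_i$ and $0$ above $t_i$. A Nash equilibrium is a profile in which each strategy maximizes its owner's expected utility.*

Strategies that agree almost everywhere are identified.

## 3. BEST RESPONSE STRATEGIES AND NASH EQUILIBRIA

### 3.1 Properties of Packet Success Probability

A packet of log-power $z$ survives a competitor with cut-off $t$ with probability

$$G_t(z)=1-q\int_0^tb_y(z)\,dy .$$

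For $t>0$, this function increases from $1-qt$ to $1$. Its derivative $G_t'=q\int_0^ta_y\,dy$ is positive, bounded and continuous.

PROPERTY 1. *For $0<s<t\le1$, the ratios $a_s/a_t$, $a_t/b_t$, $b_s/b_t$, $G_t'/a_t$ and $G_t/G_s$ are non-decreasing in $z$.*

PROOF. The first claim follows from log-concavity and $x(s)>x(t)$. Likewise, $b_t(z)/a_t(z)=\int_0^\infty a_t(z+v)/a_t(z)\,dv$ is non-increasing, which is the second claim. Hence $b_t$ is log-concave, which gives the third. The fourth follows by integrating the first. For the last, write $G_t/G_s=1-qG_s^{-1}\int_s^tb_y\,dy$. □

Call a function on an open interval a *weight* if it is positive, bounded and non-decreasing. Call it *single crossing* if it is continuous, integrable, not identically zero, and equal to a positive function times a non-decreasing one.

PROPERTY 2. *Let $h$ be single crossing with $\int h\ge0$, and let $M$ be a weight. Then $\int hM\ge0$. The inequality is strict if $\int h>0$ or if $M$ is strictly increasing.*

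PROOF. This is clear if $h\ge0$. Otherwise $h$ passes from negative to positive values at some $z_0$, and we integrate $h(z)(M(z)-M(z_0))\ge0$. □

Now consider $m\ge2$ nodes, of which $m-1$ use cut-off $s$ and one uses $t>s$. We compare their success probabilities at their own cut-offs through

$$\Delta_m(s,t)=\int a_sG_tG_s^{m-2}-\int a_tG_s^{m-1}.$$

We also put

$$h_{s,t}=(m-1)(b_s-b_t)G_s'-a_s(G_s-G_t).$$

PROPERTY 3. *The function $h_{s,t}$ is single crossing unless it vanishes identically, and $\Delta_m(s,t)=\int h_{s,t}G_s^{m-2}$. If $\Delta_m(s,t)>0$, then every continuously differentiable weight $M$ satisfies*

$$\int(a_sG_t-a_tG_s)\,G_s^{m-2}M>0. \tag{2}$$

PROOF. We have

$$\frac{h_{s,t}}{a_s(G_s-G_t)}=\frac{m-1}{q}\cdot\frac{G_s'}{a_s}\cdot\left[\frac1{\int_s^t (b_y/b_s)\,dy}-\frac1{\int_s^t(b_y/b_t)\,dy}\right]-1 .$$

By Property 1, both $G_s'/a_s$ and the bracket are non-decreasing. Both are also non-negative, and the first claim follows.

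Since $a_s-a_t=-(b_s-b_t)'$, integration by parts shows that the left side of (2) equals

$$\int h_{s,t}G_s^{m-2}M+\int(b_s-b_t)G_s^{m-1}M'.$$

Taking $M=1$ gives the formula for $\Delta_m$. The second term is always non-negative. If $\Delta_m(s,t)>0$, the first is positive by Property 2. □

### 3.2 Best Response Strategies

For a cut-off vector $\mathbf t\in(0,1]^n$, let

$$P_i(\mathbf t)=\int a_{t_i}\prod_{j\ne i}G_{t_j}$$

be the success probability of node $i$ at its own cut-off.

THEOREM 1. *The best response to any profile is unique and is a cut-off strategy with a positive cut-off. An equilibrium exists. The equilibria are exactly the vectors $\mathbf t\in(0,1]^n$ such that, for every $i$,*

$$P_i(\mathbf t)\ge\theta_i,\quad\text{with equality if }t_i<1. \tag{3}$$

PROOF. The success probability of node $i$ at $y$ is

$$g_i(y)=\mathbb E\prod_{j\ne i}\left(1-q\int_0^1\sigma_j(v)\,b_v(x(y)+V)\,dv\right).$$

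It is continuous, and $g_i(0+)=1$. It is identically $1$ if all other nodes are silent, and strictly decreasing otherwise. Transmission yields $(1+c_i)(g_i(y)-\theta_i)$. This proves the first claim and (3).

The best-response cut-off is the Lebesgue measure of $\{g_i>\theta_i\}$, and the set $\{g_i=\theta_i\}$ is null. By dominated convergence, this cut-off is jointly continuous in $\theta_i\in(0,1)$ and in the other cut-offs in $[0,1]^{n-1}$. Brouwer's theorem gives an equilibrium. □

### 3.3 Properties of Nash Equilibrium Strategy Profiles

DEFINITION 3. *The* critical class size *$m^*$ is the least integer $m\ge2$ such that $\Delta_m(s,t)>0$ for all $0<s<t\le1$. If there is none, $m^*=\infty$.*

The next theorem shows how far Theorem 4 of [1] extends to fading channels.

THEOREM 2.

1. *If the cheapest class has at least $m^*$ nodes, then at every equilibrium $c_i\le c_j$ implies $t_i\ge t_j$. In particular, equal costs give equal cut-offs.*
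2. *If $2\le m<m^*$, then some game with $m$ nodes of equal cost has an equilibrium with unequal cut-offs, and hence at least $m$ equilibria.*

PROOF. Suppose that $c_i\le c_j$ and $t_i<t_j$ at an equilibrium. We claim that fewer than $m^*-2$ nodes outside $\{i,j\}$ have cut-offs at least $t_i$. Otherwise

$$M=G_{t_i}^{-(m^*-2)}\prod_{l\ne i,j}G_{t_l}$$

is a weight by Property 1. Then (2) gives $P_i>P_j\ge\theta_j\ge\theta_i$, which contradicts (3) because $t_i<1$.

Apply the claim with $i$ a member of the cheapest class whose cut-off is smallest within that class. It shows that no node has a larger cut-off than $i$. Thus the whole cheapest class uses the largest cut-off in the network. The claim now excludes every pair with $c_i\le c_j$ and $t_i<t_j$.

For the second item, choose $s<t$ with $\Delta_m(s,t)\le0$. If $\Delta_m(s,1)\le0$, put $t'=1$. Otherwise, choose $t'\in[t,1)$ with $\Delta_m(s,t')=0$ by continuity. Give all nodes the cost corresponding to $\theta=\int a_sG_{t'}G_s^{m-2}\in(0,1)$. Then $(s,\dots,s,t')$ and its permutations satisfy (3). □

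For regular distributions, $m^*$ has a closed form.

THEOREM 3. *If $F$ is regular, then $m^*=1+\lceil\Gamma(\delta)\rceil\ge3$ for every $L$. The value $\infty$ is allowed.*

PROOF. We begin with three facts about (1). Dividing its numerator and denominator by $\delta$ shows that $\Gamma$ is non-decreasing. The symmetry of $U$ gives

$$\Gamma(\delta)=\frac{\mathbb E(e^{\delta U}-1)^+}{\mathbb E(1-e^{\delta U})^+}.$$

Lastly, Jensen's inequality gives $\mathbb Ee^{\delta|U|}>1/\mathbb Ee^{-\delta|U|}$, and therefore

$$\Gamma(\delta)>\frac1{\mathbb Ee^{-\delta|U|}}>1. \tag{4}$$

Let $\Psi(w)=\mathbb P(U>w)$. The density of $U$ is symmetric and log-concave, so $\Psi$ is convex on $[0,\infty)$. Since $\int a_yb_v=\Psi(x(y)-x(v))$, we have $\int h_{s,t}=q[(m-1)I_+-I_-]$, where

$$I_+=\int_0^s\big[\Psi(x(y)-x(s))-\Psi(x(y)-x(t))\big]dy,\qquad I_-=\int_s^t\Psi(x(s)-x(y))\,dy .$$

*Suppose that $m-1\ge\Gamma(\delta)$.* Fix $s<t$. Put $r=s/t$, $Y=e^{U/\gamma(s)}$ and $\Phi(v)=\mathbb P(Y\le v)=\Psi(\gamma(s)\log(1/v))$. Since $\gamma$ is non-decreasing,

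$$0\le x(y)-x(s)\le\gamma(s)\log\frac sy\quad(y\le s),\qquad x(s)-x(y)\ge\gamma(s)\log\frac ys\quad(y\ge s).$$

For $w,w'\ge0$, the difference $\Psi(w)-\Psi(w+w')$ is non-increasing in $w$ and non-decreasing in $w'$. With $A(v)=v^{-1}\int_0^v\Phi$, we obtain

$$I_+\ge\int_0^s[\Phi(y/s)-\Phi(y/t)]\,dy=s[A(1)-A(r)],\qquad I_-\le s\int_r^1\frac{\Phi(v)}{v^2}\,dv .$$

Now $A'(v)=\kappa(v)\Phi(v)/v^2$, where $\kappa(v)=\mathbb E[Y\mid Y\le v]$ is strictly increasing. Hence

$$\int h_{s,t}\ge qs\int_r^1[(m-1)\kappa(v)-1]\frac{\Phi(v)}{v^2}\,dv. \tag{5}$$

Taken over all of $(0,1)$, the last integral equals $(m-1)\mathbb E(1-Y)^+-\mathbb E(Y-1)^+$. This is non-negative because $\Gamma(1/\gamma(s))\le\Gamma(\delta)\le m-1$. The integrand is either positive on $(r,1)$ or negative on $(0,r)$. In both cases the right side of (5) is positive. Properties 2 and 3 then give $\Delta_m(s,t)>0$.

*Suppose that $m-1<\Gamma(\delta)$.* Take $t=1$ and let $s\downarrow0$. Since $\gamma\ge1/\delta$,

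$$I_+\le\int_0^s\Psi(x(y)-x(s))\,dy\le s\,\mathbb E(1-e^{\delta U})^+. \tag{6}$$

For each $w>1$ we have $x(s)-x(sw)\to\delta^{-1}\log w$. Substituting $y=sw$ and using Fatou's lemma gives $\liminf I_-/s\ge\mathbb E(e^{\delta U}-1)^+$. As $1-qs\le G_s\le1$, it follows that

$$\Delta_m(s,1)\le q\left[(m-1)I_+-(1-qs)^{m-2}I_-\right]<0 \tag{7}$$

for all small $s$. □

### 3.4 Uniqueness of the Nash Equilibrium

Ordering the cut-offs does not yet give uniqueness, because the equations of the different classes remain coupled. We now control this coupling. Put

$$m^\dagger=\begin{cases}m^*&\text{if $F$ is regular},\\ m^*+1&\text{otherwise.}\end{cases}$$

In both cases $m^\dagger\ge3$. The following inequality is what saves the extra node in the regular case.

PROPERTY 4. *Let $\varphi:[0,1]\to[0,1]$ be continuous and convex, with $\varphi(0)=0$ and $\varphi(1)=1$. Put $w=2\int_0^1\varphi$ and $\ell_k(u)=k(1-\varphi(u))-(k+1)(1-u)$. For every $k\ge1$,*

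$$6\int_0^1\varphi\,\ell_k\,du\ge w\,[k-(k+1)w].$$

PROOF. Extend $v\mapsto\varphi(1-v)$ by zero to $v>1$. The result is convex and non-increasing, and equals $1$ at $0$. Integrating its second derivative measure twice gives Pólya's representation $\varphi(1-v)=\mathbb E(1-v/S)^+$, for a random variable $S\in(0,1]$. Thus $\mathbb ES=w$ and $6\int_0^1\varphi\,(1-u)\,du=\mathbb ES^2$.

Let $S_1\le S_2$ be two independent copies of $S$, sorted. Then $\int_0^1\varphi^2=\mathbb E[S_1/2-S_1^2/(6S_2)]$ and $\int_0^1\varphi=\mathbb E[S_1+S_2]/4$. Therefore

$$6\int_0^1\varphi(1-\varphi)\,du=\mathbb E\left[\frac{S_1+S_2}2+\frac{(S_2-S_1)^2}{S_2}\right]\ge w+2\operatorname{Var}S .$$

Combining these formulas gives $6\int_0^1\varphi\,\ell_k\ge kw-(k+1)w^2+(k-1)\operatorname{Var}S$. □

The map $P=(P_1,\dots,P_n)$ is continuously differentiable on $(0,1]^n$, because $P_i=\mathbb E\prod_{j\ne i}G_{t_j}(x(t_i)+V)$ and $G_t(z)$ has bounded continuous partial derivatives. Let $J_{ij}=-\partial P_i/\partial t_j$.

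PROPERTY 5. *Let $m^\dagger<\infty$ and $\mathbf t\in(0,1]^n$. Let $\mathcal I$ be a set of nodes such that, for each $i\in\mathcal I$, at least $m^\dagger-1$ other nodes of the network have cut-offs at least $t_i$. Then the principal submatrix of $J+J^{\mathsf T}$ on $\mathcal I$ is positive definite.*

PROOF. Write $a_i,b_i,G_i$ for $a_{t_i},b_{t_i},G_{t_i}$. Put

$$\Lambda=\prod_{l=1}^nG_l,\qquad \lambda_l=\frac{G_l'}{G_l},\qquad W_{ij}=\frac{\Lambda}{G_iG_j}\quad(i,j\in\mathcal I),$$

where $i=j$ is allowed. Each $W_{ij}$ is a weight by Property 1.

*Step 1: a positive semidefinite part.* Define

$$N_{ij}=W_{ij}(-\infty)+\int b_ib_jW_{ij}\sum_{l\notin\{i,j\}}\lambda_l .$$

The calculations below show that these entries are finite. The matrix $(W_{ij}(-\infty))$ is a limit of positive semidefinite matrices of rank one. At a vector $\xi$, the quadratic form of the integrand is

$$\Lambda\sum_{l=1}^n\lambda_l\Bigg(\sum_{i\in\mathcal I\setminus\{l\}}\frac{\xi_ib_i}{G_i}\Bigg)^2\ge0 .$$

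So $N$ is positive semidefinite.

For $i\ne j$ we have $J_{ij}=q\int a_ib_jW_{ij}$. Since $a_ib_j+a_jb_i=-(b_ib_j)'$, integration by parts gives $J_{ij}+J_{ji}=qN_{ij}$. It remains to prove that

$$E_i:=J_{ii}-\tfrac q2N_{ii}>0\qquad\text{for every }i\in\mathcal I .$$

*Step 2: a bound on the diagonal.* Fix $i$ and drop it from the notation, so that $a,b,G,\rho$ refer to $t=t_i$. Put $k=m^\dagger-2\ge1$ and $G_-=1-qt$. By the hypothesis and Property 1, $\prod_{j\ne i}G_j=G^{k+1}M$ for a continuously differentiable weight $M$. Hence

$$J_{ii}=\rho\int a\,(G^{k+1}M)'\ge(k+1)\rho\int aMG^kG'.$$

We have $W_{ii}=G^kM$ and $W_{ii}\sum_{l\ne i}\lambda_l=W_{ii}'+MG^{k-1}G'$. Integration by parts gives

$$N_{ii}=2\int abMG^k+\int b^2MG^{k-1}G'.$$

Now use $b(z)^2=2\int_z^\infty ab$, Fubini's theorem and the monotonicity of $M$. They give

$$\int b^2MG^{k-1}G'\le\frac2k\int abM\,(G^k-G_-^k).$$

Collecting terms, we obtain

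$$E_i\ge\int aM\left\{G_-^k\big[(k+1)\rho G'-qb\big]+\frac{k+1}k(G^k-G_-^k)\big[k\rho G'-qb\big]\right\}. \tag{8}$$

*Step 3: $F$ is not regular.* Here $k=m^*-1$. Let $h=aG^{k-1}(k\rho G'-qb)$. For $t<1$, the integral $\int h$ is the right derivative of $\Delta_{m^*}(t,\cdot)$ at $t$. This is non-negative by Definition 3, since $\Delta_{m^*}(t,t)=0$. By continuity, $\int h\ge0$ also for $t=1$.

The ratio $G'/b=(G'/a)(a/b)$ is non-decreasing. Moreover $h\not\equiv0$, because $G'$ is integrable and $b$ is not. So $h$ is single crossing. The weight $MG$ is strictly increasing, and (8) and Property 2 give

$$E_i\ge\frac{k+1}k\int hMG>0 .$$

*Step 4: $F$ is regular.* Here $k+1\ge\Gamma(\delta)$. Change variables to $u=1-b(z)$, so that $du=a\,dz$, and put

$$\varphi(u)=\frac1t\int_0^t(1-b_y(z))\,dy .$$

Then $G=G_-+qt\varphi$, and $\varphi$ increases from $0$ to $1$. It is convex because $d\varphi/du=G'/(qta)$ is non-decreasing. Since $\gamma$ is non-decreasing and $\gamma(y)a_y=-y\,\partial_yb_y$,

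$$\rho G'=\frac{q\gamma(t)}t\int_0^ta_y\,dy\ge-\frac qt\int_0^ty\,\partial_yb_y\,dy=q(u-\varphi).$$

Noting that $\ell_k=k(u-\varphi)-(1-u)$, we get from (8) that

$$\frac{E_i}q\ge G_-^k\int_0^1\ell_{k+1}M\,du+\frac{k+1}k\int_0^1\varphi\,\ell_k\cdot M\,\frac{G^k-G_-^k}{\varphi}\,du. \tag{9}$$

The second inequality in (6) holds for every $s\in(0,1]$. Together with (4), it gives

$$w=2\int_0^1\varphi\,du=\frac2t\int_0^t\Psi(x(y)-x(t))\,dy\le1-\mathbb Ee^{-\delta|U|}<\frac k{k+1}.$$

Thus $\int_0^1\ell_{k+1}=[k-(k+1)w]/2>0$, and $\int_0^1\varphi\,\ell_k>0$ by Property 4. Both $\ell_{k+1}$ and $\varphi\,\ell_k$ are single crossing, because convexity makes $(1-\varphi)/(1-u)$ non-decreasing. The ratio $(G^k-G_-^k)/\varphi$ is a weight, being a non-zero polynomial in $\varphi$ with non-negative coefficients. By Property 2, the first term of (9) is non-negative and the second is positive. □

We can now prove the main result.

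THEOREM 4. *In the model of Section 2, let $n\ge2$ and $1\le m\le n$.*

1. *Suppose that $F$ is regular. The Nash equilibrium is unique for every cost vector whose cheapest class has exactly $m$ nodes if and only if*
$$m\ge1+\Gamma(\delta).$$
2. *For general $F$, the equilibrium is unique for all such cost vectors if $m\ge m^*+1$. If $n=m<m^*$, it fails to be unique for some such cost vector.*

PROOF. We first prove uniqueness for $m\ge m^\dagger$, which gives sufficiency in both items. Let $\mathcal K$ be the set of $\mathbf t\in(0,1]^n$ such that $t_i\ge t_j$ for every $i$ in the cheapest class and every $j$. This set is convex, and it contains all equilibria by Theorem 2. By Property 5, the full matrix $J+J^{\mathsf T}$ is positive definite throughout $\mathcal K$.

Suppose that $\mathbf t\ne\mathbf t'$ are equilibria. Integrating along the segment between them gives

$$(\mathbf t'-\mathbf t)\cdot(P(\mathbf t')-P(\mathbf t))<0. \tag{10}$$

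If $t_i<t_i'$, however, then (3) gives $P_i(\mathbf t)=\theta_i\le P_i(\mathbf t')$. The case $t_i'<t_i$ is symmetric. So every term in (10) is non-negative, a contradiction.

The negative statement in the second item follows from Theorem 2. It remains to treat regular $F$ with $m<m^*$ and arbitrary $n$. Put $m'=\max(m,2)$, which is smaller than $m^*$. By (7), there is an $s<1$ with $\Delta_{m'}(s,1)<0$. Let

$$Q(y)=\int a_yG_1G_y^{m'-2},\qquad\theta=Q(s),$$

where subscripts again denote cut-offs. The function $Q$ is strictly decreasing. For small $\varepsilon>0$, set $\theta_i=\theta$ for $i\le m$ and $\theta_i=1-\varepsilon$ for $i>m'$. If $m=1$, also set $\theta_2=\theta+\varepsilon$. The cheapest class then has exactly $m$ nodes.

Fix $j\in\{1,2\}$. Consider the profiles in which $t_j=1$ and the other nodes among $1,\dots,m'$ share one cut-off. Replacing every coordinate except the $j$th by its best response maps this compact convex set continuously into itself. Choose a fixed point.

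Now let $\varepsilon\downarrow0$. The cut-offs of the nodes $i>m'$ tend to $0$, because their success probability at any $y>0$ is at most $\int a_yG_1<1$. By continuity of best responses, every limit point $y$ of the shared cut-off is positive and satisfies $Q(y)\ge\theta$, with equality if $y<1$. Hence $y=s$. It follows that

$$P_j\to\int a_1G_s^{m'-1}=\theta-\Delta_{m'}(s,1)>\theta .$$

For small $\varepsilon$, node $j$ therefore satisfies (3) as well, and the fixed point is an equilibrium. The choices $j=1$ and $j=2$ give different equilibria of the same game, because $s<1$. □

### 3.5 Examples: Rayleigh Fading and No Fading

EXAMPLE 1. Let the nodes be uniform on a disk, with Rayleigh fading. Then $\mathbb P(e^{\delta U}>v)=1/(1+v^{\alpha/2})$, so

$$\Gamma(2/\alpha)=\frac{\int_1^\infty(1+v^{\alpha/2})^{-1}\,dv}{1-\int_0^1(1+v^{\alpha/2})^{-1}\,dv}.$$

| $\alpha$ | $\Gamma(2/\alpha)$ | $m^*$ |
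|---|---|---|
| $\le2$ | $\infty$ | $\infty$ |
| $3$ | $\approx6.61$ | $8$ |
| $4$ | $\pi/(4-\pi)\approx3.66$ | $5$ |
| $6$ | $\approx2.27$ | $4$ |

For $\alpha=4$, five nodes of lowest cost guarantee uniqueness in a network of any size, and four do not. For $\alpha=2$ and every $n\ge2$, some game with $n$ identical nodes has asymmetric equilibria.

EXAMPLE 2. For comparison, take constant gains, and let indifferent nodes back off as in [1]. Then $g_i(y)=\prod_{j\ne i}(1-q\min(y,t_j))$. The best-response cut-off is the first $y$ with $g_i(y)\le\theta_i$, or $1$ if there is none.

In this case the equilibrium is unique for all costs, as is implicit in [1] for $q=1$. To construct it, raise $y$ from $0$ and fix each cut-off when $g_i(y)$ first reaches $\theta_i$. If $\mathbf t\ne\mathbf t'$ were two equilibria, take the smallest value occurring in a coordinate where they differ, say $t_i<t_i'$. The two profiles give the same $g_i$ on $(0,t_i]$, which forces $t_i'\le t_i$, a contradiction.

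Thus one cheapest node suffices without fading. For regular $F$, Theorems 3 and 4 show that at least three are needed under any fading in our class, however weak.

## 4. EXTENSIONS AND FUTURE WORK

The proof of Theorem 4 also gives information when the smallest costs are not exactly equal.

COROLLARY 1. *Assume that $m^\dagger<\infty$.*

1. *Every cost vector whose cheapest class has at least $m^\dagger$ nodes has an open neighborhood on which the equilibrium is unique.*
2. *Let the costs be arbitrary. Suppose that two equilibria agree on a set of $m^\dagger-1$ nodes, and that in both equilibria these nodes have cut-offs at least as large as those of all remaining nodes. Then the two equilibria coincide.*

PROOF. For the first item, $J+J^{\mathsf T}$ is positive definite at the unique equilibrium, and hence on a convex neighborhood of it in $(0,1]^n$. By compactness and continuity of best responses, all equilibria for nearby costs lie in that neighborhood. The argument around (10) then applies.

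For the second item, let $\mathcal I$ be the set of remaining nodes. Property 5 applies along the segment between the two equilibria, and (10) again gives a contradiction if they differ. □

Three questions remain open. For distributions that are not regular, we have not decided uniqueness at $m=m^*$ with unequal costs. Below the threshold, we exhibit cost vectors with several equilibria but do not classify them. Finally, our results do not cover SINR capture or capture ratios other than one. Step 1 of Property 5 uses the identity $a_ib_j+a_jb_i=-(b_ib_j)'$, which is tied to the rule that the stronger of two packets wins.

## 5. CONCLUSIONS

We have extended the equilibrium analysis of location based random access to strongest-packet capture with log-concave fading. Cut-off strategies persist, but identical nodes may use different cut-offs and there may be several equilibria. For regular location distributions, uniqueness is guaranteed for all costs exactly when at least $1+\Gamma(\delta)$ nodes share the smallest cost, and the cut-offs are then ordered by cost. For general positive continuous distance densities, the threshold is determined to within one node.

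## REFERENCES

[1] H. Inaltekin, M. Chiang and H. V. Poor. A cut-off phenomenon in location based random access games with imperfect information. arXiv:0907.0255, 2009.

[2] M. H. Ngo and V. Krishnamurthy. Game theoretic cross-layer transmission policies in multipacket reception wireless networks. *IEEE Transactions on Signal Processing*, 2007.

[3] H. Inaltekin, M. Chiang and H. V. Poor. Selfish random access: Equilibrium conditions and best-response learning. In *Game Theory for Networks (GameNets 2011)*, pages 169–181, 2012.

[4] H. Inaltekin, M. Chiang, H. V. Poor and S. B. Wicker. Selfish random access over wireless channels with multipacket reception. *IEEE Journal on Selected Areas in Communications*, 2012.

[5] H. Lee, H. Kwon, A. Motskin and L. Guibas. Interference-aware MAC protocol for wireless networks by a game-theoretic approach. In *Proc. IEEE INFOCOM*, 2009.

[6] F.-T. Hsu and H.-J. Su. Random access game in fading channels with capture: Equilibria and Braess-like paradoxes. arXiv:1003.0090, 2010.

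[7] G. Tan and O. Yilankaya. Equilibria in second price auctions with participation costs. *Journal of Economic Theory*, 130(1):205–219, 2006.

[8] X. Cao and G. Tian. Second-price auctions with different participation costs. MPRA Paper 41200, 2012.

[9] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33(3):520–534, 1965.

[10] C. Ewerhart and F. Quartieri. Unique equilibrium in contests with incomplete information. *Economic Theory*, 2020.

[11] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.
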